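# Agnostic Learning of Geometric Patterns in $\mathbb R^d$ with a Sublinear Competitive Ratio

Claude

*Autonomous unpublished manuscript*

### Abstract

*A geometric pattern classifies a bag of $n$ points by its position relative to $k$ shapes in $\mathbb R^d$. Published mistake bounds for this class exceed the loss of the best pattern by a factor of order $k^d$ for boxes, and by a factor that grows with the sample size for ellipsoids and cross-polytopes. For every fixed $d$, we give a polynomial-time algorithm whose factor is $O((n+k)^{1-1/(96d+12)})$ for all three shapes. It needs no preliminary sample, and its additive term is polylogarithmic in the number of trials. A sublinear factor holds more generally for every efficiently enumerable family of shapes of finite VC-dimension, and for multiple-instance learning of their Boolean combinations. Under a standard pseudorandomness assumption, the degree of the additive term in $n+k$ must grow with $d$.*

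## 1. Introduction

Suppose a robot must decide from a single image whether it is near a known landmark. One approach reduces the image to a bag of feature points and asks whether this bag resembles an ideal one. Each ideal feature should have an observed point nearby, and no observed point should be far from all of them. The resulting classifiers are called *geometric patterns*. No pattern will describe real data exactly, so we want to predict almost as well as the best one.

Goldberg, Goldman and Scott [12] gave a PAC algorithm for patterns on the line, and Goldman and Scott [14] gave a noise-tolerant one. Goldman, Kwek and Scott [13] used Winnow [17] to learn patterns of boxes agnostically in a discretized space of constant dimension. Scott [22] extended their approach to $\mathbb R^d$ and to other shapes. If the best pattern has error rate $\mathrm{opt}$, his main theorem bounds the expected number of mistakes in $t$ trials by

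$$2.75\,Kt(\mathrm{opt}+\epsilon)+4.92\,K(\ln N-1)+4.92 .$$

Here $N$ attributes, $K$ of them relevant, are built from a preliminary sample of $m\ge 1/\epsilon$ bags. For $k$ boxes, $K\le k+(2k+1)^d$. For ellipsoids and cross-polytopes, the general estimate is $K=O((mn)^{2d^2})$, which does not make $K\epsilon$ small. We call the coefficient of $t\cdot\mathrm{opt}$ in such a bound its *competitive ratio*.

Later work improved the agnostic learning of disjunctions. Awasthi, Blum and Sheffet [2] obtain ratio $O(N^{1/3+\delta})$ on $N$ attributes for any $\delta>0$, and Diakonikolas, Kane and Ren [9] trade running time against ratio. The complement of a grid of $k$ thin boxes has $\Omega(k^d)$ connected pieces, however, so applying these results to the attributes of [13, 22] still gives a polynomial-time ratio whose exponent grows with $d$. A stronger benchmark comes from Winnow's attribute-error bound [1]. If the complement is cut into disjoint cells, a bag turns on at most $n+k$ relevant attributes, which gives ratio $O(n+k)$. The polynomial-time kernel method of Birnbaum and Shalev-Shwartz [6] improves ratios of this linear kind by at most a logarithmic factor.

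Our main contribution (Theorem 7) is a polynomial-time algorithm that beats this benchmark by a polynomial factor in every fixed dimension. For each of Scott's three classes, its expected number of mistakes is

$$O\Big((n+k)^{1-\frac1{96d+12}}\;t\cdot\mathrm{opt}\;+\;(n+k)^{32d}\log^3(2t)\Big).$$

For very large bags, we also obtain ratio $O(k^d)$ for all three shapes (Theorem 8). Finally, we show under a pseudorandomness assumption that the dimension cannot be removed from the exponent of the additive term (Theorem 9).

As in [2], we construct a weak learner for low noise rates and then boost it. The linear ratio is caused by mislabeled bags that turn on many relevant attributes at once. Our weak learner builds linear threshold *filters* that remove such bags while keeping enough informative ones. The main step finds these filters by a truncated random walk on a partition of the space.

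The result also covers multiple-instance learning [10], where a bag's label says whether it meets a target region. Sabato and Tishby [21] give an efficient reduction from the realizable case of this problem to single-instance learning. We obtain agnostic ratio $O(n^{1-c})$, for a constant $c>0$, when the region is any Boolean combination of $n^{O(1)}$ shapes. The points of a bag may be arbitrarily dependent.

## 2. Agnostic Learning Model and Tools

In each trial, a labeled bag is drawn independently from an unknown distribution $\mathcal D$. The learner sees the bag, predicts its label, and is then told the label. We write $\mathrm{opt}$ for the infimum of the error probability over the comparison class. Nothing else is assumed about $\mathcal D$, apart from the usual measurability conditions. An algorithm is *efficient* if its first $t$ trials use a number of arithmetic operations polynomial in $n$, $k$ and $t$.

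We use two known results.

**Theorem 1** [1] *If some disjunction of at most $K$ out of $N$ Boolean attributes makes $M$ mistakes on a sequence, then Winnow, with fixed parameters, makes $O(K(M+\log 2N))$ mistakes on it.*

**Theorem 2** (Vapnik and Chervonenkis; see [7, Theorem 5.1]) *Suppose a class $\mathcal H$ has at most $\Pi$ behaviors on any $2m$ instances. With probability at least $1-\delta$ over $m$ independent examples, the true and empirical errors of every $h\in\mathcal H$ satisfy*

$$\mathrm{err}(h)\le 2\,\widehat{\mathrm{err}}(h)+\frac{4\ln (4\Pi/\delta)}{m}.$$

## 3. The Class of Patterns

A *bag* is a set of at most $n$ points of $\mathbb R^d$. Fix a family $\mathcal C$ of subsets of $\mathbb R^d$, called *components*. A pattern with components $c_1,\dots,c_k$ accepts a bag $P$ if the following two conditions hold, and rejects it otherwise.

1. $P$ meets each $c_i$.
2. $P$ has no point in the *forbidden region* $R=\mathbb R^d\setminus\bigcup_i c_i$.

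Following [22], we write $\mathcal F_{n,k,\ell}$ for the patterns with at most $k$ components of the form
$$\big\{p:\ \big\|\big((p_j-z_j)/a_j\big)_{j\le d}\big\|_\ell\le1\big\},$$
where each component has its own center $z$ and positive scales $a_j$. For $\ell=1,2,\infty$ these are cross-polytopes, ellipsoids and boxes.

We learn a larger class. For a fixed integer $b\ge1$, a member of $\mathcal G_{n,k,b}$ has at most $k$ components in condition 1, and its forbidden region is *any Boolean combination of at most $(n+k)^b$ components*. The case $b=1$ contains the patterns above. The case $k=0$ is multiple-instance learning with target region $R$, with the names of the labels exchanged.

The *trace* of a component $c$ on a point set $S$ is $c\cap S$. The *atoms* of a list of components are the classes of points that have the same memberships in all of them. We say that $\mathcal C$ has *order* $v$, for an integer $v\ge1$, if membership can be tested in polynomial time and there is a constant $\kappa$ such that, for all $q\ge1$:

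* on any $q$ points there are at most $\kappa q^v$ traces, and a representative component for each can be listed in polynomial time;
* any $q$ components have at most $\kappa q^v$ atoms.

By Sauer's lemma, applied to $\mathcal C$ and to its dual, every family of finite VC-dimension satisfies the two counting conditions for some $v$.

The three families above have order $2d$. Indeed, membership is determined by the signs of $O(1)$ polynomials of bounded degree in the $d$ coordinates and $2d$ parameters. Any $q$ such polynomials in a fixed number $u$ of variables realize $O(q^u)$ sign vectors, and a point for each can be found in polynomial time [4].

Throughout, hidden constants and the degrees of running times may depend on $d$, $\mathcal C$ and $b$.

## 4. An Algorithm with a Sublinear Ratio

Put $\rho=(b+3)v$ and $r=2\rho+2$. Let $L$ be the least integer that exceeds a sufficiently large constant and satisfies $L^{6r}\ge n+k$. Define

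$$w=L^{6r},\qquad \tau=\sqrt w=L^{3r},\qquad \eta=\frac Lw,\qquad \gamma=\frac{1}{20w^{\rho}} .$$

Thus $n+k\le w=O(n+k)$.

We encode the label "reject" by $y=+1$ and "accept" by $y=-1$. In Sections 4.1–4.3, $\mu$ is a given probability distribution on a sample of $m$ labeled bags, and expectations are taken under $\mu$. A *test* is a set $T$ of bags, and its *advantage* is $\mathrm{adv}(T)=E[y1_T]$. We aim to find a test with $|\mathrm{adv}(T)|\ge\gamma$ whenever some pattern has $\mu$-error at most $\eta/2$.

### 4.1. Building the Attributes

We first approximate each cause of rejection by a disjunction. It is essential that the number of attributes does not depend on $m$. We identify an attribute with the set of bags on which it is true.

**Lemma 3** *In polynomial time one can construct two lists, each of at most $w^\rho$ attributes, such that the following hold for every member of $\mathcal G_{n,k,b}$.*

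*(a) The event that condition 1 fails agrees, outside $\mu$-measure $1/w$, with a union of at most $w$ attributes of the first list.*

*(b) The event that condition 2 fails agrees, outside $\mu$-measure $1/w$, with a union of attributes of the second list. Each bag belongs to at most $w$ attributes of this list.*

*Attributes in the first list have the form "$P$ misses the component $c$." Those in the second have the form "$P$ meets $\Delta$," where $\Delta$ ranges over atoms of a single list of at most $w^\rho$ components.*

Part (a) uses Dudley's packing argument [11]. Part (b) is a regularity lemma for bounded VC-dimension (compare [19]), proved by an entropy increment as in [24].

**Proof.** Define a measure on points by $\nu(X)=E|P\cap X|$. Its total mass is at most $w$. If it is zero, give mass one to an arbitrary point. Let $\bar\nu$ be its normalization, and put $\varepsilon=w^{-b-1}$. The events "$P$ meets $X$" and "$P$ meets $X'$" differ with probability at most $\nu(X\triangle X')$. It suffices to search among representatives of the traces on the support of $\nu$.

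(a) Greedily choose a maximal family of components with pairwise distances $\nu(c\triangle c')>\varepsilon$. Suppose it has $N\ge2$ members. A sample of $\lceil2w^{b+2}\ln N\rceil$ points from $\bar\nu$ fails to separate a given pair with probability at most $N^{-2}$. Some such sample therefore separates all pairs, so $N\le\kappa\lceil2w^{b+2}\ln N\rceil^v$. As $w$ is large, this gives $N\le w^\rho$. Replacing each component in condition 1 by a member within distance $\varepsilon$ changes the event on measure at most $k\varepsilon\le1/w$.

(b) Start with an empty list of components. For a component $c$, let $\hat c$ be the union of the current atoms in which $c$ has more than half the $\nu$-mass. While some $c$ has $\nu(c\triangle\hat c)>\varepsilon$, add it to the list.

The binary entropy of $a$ is at least $\min(a,1-a)$. Hence each addition raises the entropy of the atom containing a $\bar\nu$-random point by at least $\bar\nu(c\triangle\hat c)\ge w^{-b-2}$. After $q\geq 1$ additions, this entropy is at most $\log_2(\kappa q^v)$. The process thus stops with $q=O(w^{b+2}\log w)\le w^\rho$ components and at most $w^\rho$ atoms. Make an attribute for each atom of positive mass. A bag meets at most $n\le w$ atoms.

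Now replace every component $c$ in the definition of $R$ by $\hat c$. The result is a union of atoms at $\nu$-distance at most $w^b\varepsilon=1/w$ from $R$. $\square$

We will use the following notation for either list $A_1,\dots,A_N$. Put $a_j=\mu(A_j)$, and discard attributes with $a_j=0$. For an index set $S$, let
$$U_S=\bigcup_{j\in S}A_j,\qquad M_S=\sum_{j\in S}1_{A_j}.$$
Call an index set $Z$ *useful* if $\mu(U_Z)\ge1/5$ and the event $B=U_Z\cap\{y=-1\}$ has $\mu(B)\le\eta$. Every test $T\subseteq U_Z$ satisfies

$$\mathrm{adv}(T)=\mu(T)-2\mu(T\cap B).\tag{1}$$

A *filtered attribute* is a test $A_j\setminus F$, where $F=\{\sum_i u(i)1_{A_i}>\theta\}$ for real numbers $u(i)$ and $\theta$. The filter $F$ may be empty.

### 4.2. Points in the Forbidden Region

For condition 2, the number of relevant attributes may be a large power of $w$. We exploit instead the fact that each bag has few attributes.

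**Lemma 4** *Suppose $N\le w^\rho$ and every bag belongs to at most $w$ attributes. If a useful set exists, then a filtered attribute of advantage at least $\gamma$ can be found in polynomial time.*

The filters come from a walk that moves from an attribute to a bag containing it, and then to the attributes of that bag. We show that if no filter succeeds, the weight on the relevant attributes grows faster than is possible. Related uses of truncated walks, and of growth over a constant number of steps, appear in [23] and [5].

**Proof.** *The candidates.* For each starting index $j_0$, let $u_0$ be the indicator vector of $j_0$. For $i=0,\dots,r-1$, define

$$g_i=\sum_j u_i(j)1_{A_j},\qquad F_i=\{g_i>\tau\},\qquad u_{i+1}(j)=\frac{E[g_i1_{A_j\setminus F_i}]}{\tau a_j}.$$

Since $g_i\le\tau$ outside $F_i$, all the weights $u_i(j)$ lie in $[0,1]$. The algorithm tries every $A_j$ and every $A_j\setminus F_i$, for every $j_0$. Suppose for a contradiction that all have advantage less than $\gamma$, and let $Z$ be useful. By (1),

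$$\sum_{j\in Z}a_j\le N\gamma+2E[1_BM_Z]\le\tfrac1{20}+2w\eta\le3L.\tag{2}$$

*Passing to a core.* Put $\lambda=1/(60L)$ and $s=\lfloor w/(40L)\rfloor$. For $S\subseteq Z$, define

$$\Phi(S)=\mu(U_S)-\lambda\sum_{j\in S}a_j-2E[1_B\min(M_S,s)]-\gamma|S|.$$

At $S=Z$, each of the three subtracted terms is at most $1/20$. Thus $\Phi(Z)>0=\Phi(\emptyset)$. Fix a maximizer $S$, which is nonempty, and put
$$H=\{M_S>s\},\qquad Q_j=A_j\cap\{M_S=1\}\quad(j\in S).$$
The sets $Q_j$ are pairwise disjoint. The inequality $\Phi(S)\ge\Phi(S\setminus\{j\})$ reads

$$\mu(Q_j)\ge\lambda a_j+2\mu\big((A_j\cap B)\setminus H\big)+\gamma.\tag{3}$$

In particular, $a_j\ge\gamma$ for $j\in S$. For any filter $F$ and any $j\in S$, (1) and (3) give

$$\begin{aligned}\mathrm{adv}(A_j\setminus F)&\ge\mu(Q_j)-\mu(Q_j\cap F)-2\mu\big((A_j\cap B)\setminus H\big)-2\mu\big((A_j\cap H)\setminus F\big)\\&\ge\gamma+\lambda a_j-\mu(Q_j\cap F)-2\mu\big((A_j\cap H)\setminus F\big).\end{aligned}$$

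Consider the walk started at any $j_0\in S$. Its candidates all fail, so for $j\in S$ and $i<r$,

$$\lambda a_j\le\mu(Q_j\cap F_i)+2\mu\big((A_j\cap H)\setminus F_i\big).\tag{4}$$

*Growth of the walk.* Define the total weight and the weight on the core by
$$V_i=\sum_j a_ju_i(j),\qquad W_i=\sum_{j\in S}a_ju_i(j).$$
For $i<r$ we have $Eg_i=V_i$, and so $\mu(F_i)\le V_i/\tau$. Each bag belongs to at most $w$ attributes, and each bag in $H$ belongs to more than $s$ attributes indexed by $S$. The definition of $u_{i+1}$ therefore gives

$$V_{i+1}\le\frac w\tau V_i=\tau V_i,\qquad W_{i+1}\ge\frac s\tau E[g_i1_{H\setminus F_i}].\tag{5}$$

Multiply (4) by $u_i(j)$ and sum over $j\in S$. The $Q_j$ are disjoint and $0\le u_i\le1$, so

$$\lambda W_i\le\mu(F_i)+2E[g_i1_{H\setminus F_i}]\le\frac{V_i}\tau+\frac{2\tau}sW_{i+1}.\tag{6}$$

We claim that for $0\le i\le r$,
$$V_i\le L^{3i}W_i\qquad\text{and}\qquad W_i\ge\gamma(\tau/L^3)^i.$$
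This holds at $i=0$, where $V_0=W_0=a_{j_0}\ge\gamma$. If it holds at $i<r$, then $V_i/\tau\le W_i/L^3\le\lambda W_i/2$. For large $L$ we also have $s\lambda/4\ge w/L^3$. Hence (6) yields
$$W_{i+1}\ge\frac{s\lambda}{4\tau}W_i\ge\frac{\tau}{L^3}W_i .$$
Together with (5), this proves both inequalities at $i+1$.

Finally, $L^{3r}=\tau$ and $r=2\rho+2$, so
$$W_r\ge\gamma\tau^{r-1}=\tau/20>3L.$$
But $W_r\le\sum_{j\in Z}a_j\le3L$ by (2), a contradiction. $\square$

### 4.3. Empty Components

A bag may miss almost every component in the first list, so condition 1 needs different filters. We describe them by short sequences of sample bags, in the manner of the container method of Kleitman and Winston [16].

**Lemma 5** *Suppose $N\le w^\rho$. If there is a useful set $Z$ with $|Z|\le w$, then a filtered attribute of advantage at least $\gamma$ can be found in polynomial time.*

**Proof.** First try the attributes themselves. If all fail, then by (1), $Z$ is contained in $J=\{j:a_j\le3\eta\}$. For each sequence $\sigma$ of at most $2\rho$ sample bags, let

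$$J_\sigma=\{j\in J: A_j\text{ contains every bag of }\sigma\},\qquad F_\sigma=\{M_{J_\sigma}>|J_\sigma|/\tau\}.$$

Markov's inequality gives $\mu(F_\sigma)\le3\eta\tau=3L/\tau$. The algorithm tries all tests $A_j\setminus F_\sigma$, of which there are at most $N(m+1)^{2\rho}$.

For the analysis, we split $Z$ into groups. Let $Z'$ be the nonempty set of indices not yet grouped. Start with $\sigma$ empty, and maintain $S=Z'\cap J_\sigma$. While some sample bag $P\notin F_\sigma$ has $M_S(P)>|S|/(40L)$, append it to $\sigma$.

Each such step divides $|J_\sigma|$ by at least $\tau$ and leaves $S$ nonempty. Since $N\le\tau^{2\rho}$, there are at most $2\rho$ steps. The final set therefore has $|S|\ge|Z'|/(40L)^{2\rho}$. Make it a group, put $T_j=A_j\setminus F_\sigma$ for $j\in S$, and repeat with $Z'\setminus S$.

There are at most $1+(40L)^{2\rho}\ln w$ groups. As $\tau=L^{6\rho+6}$ and $L$ is large, their filters have total measure at most $1/20$. By the stopping rule, a sample bag lies in at most $|S|/(40L)$ of the tests of a group $S$, and so in at most $w/(40L)$ tests overall. Now (1) gives

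$$\sum_{j\in Z}\mathrm{adv}(T_j)\ge\Big(\frac15-\frac1{20}\Big)-2\eta\,\frac w{40L}=\frac1{10}.$$

Some $T_j$ thus has advantage at least $1/(10w)\ge\gamma$. $\square$

### 4.4. The Mistake Bound

A *weak hypothesis* is a function $\pm1_T$, where $T$ is either the set of all bags or a filtered attribute over a list of the form described in Lemma 3.

**Lemma 6** *Suppose some member of $\mathcal G_{n,k,b}$ makes $M$ mistakes on a sample of $m$ labeled bags. Without knowing $M$, one can find in polynomial time a classifier that makes at most $2M/\eta$ mistakes on the sample. It is the sign of a sum of at most $I=\lceil4\gamma^{-2}\ln(2m)\rceil$ weak hypotheses.*

**Proof.** We first show that if the pattern has $\mu$-error at most $\eta/2$, we can find a weak hypothesis $h$ with $E[yh]\ge\gamma$. If $Ey\le-1/10$, take $h=-1$. Otherwise $\mu(y=1)>9/20$, so one of the two conditions fails with probability at least $9/40-\eta/4$. The union $U_Z$ that approximates this event in Lemma 3 satisfies
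$$\mu(U_Z)\ge\frac9{40}-\frac\eta4-\frac1w\ge\frac15,\qquad \mu(U_Z\cap\{y=-1\})\le\frac\eta2+\frac1w\le\eta .$$
Thus $Z$ is useful. We run the algorithms of Lemmas 4 and 5 on their respective lists, and one of them succeeds.

Next we boost by relative-entropy projections, following Barak, Hardt and Kale [3]. For $q\in\{1,\dots,m\}$, let $\mathcal P_q$ be the distributions on the sample that give each example mass at most $1/q$. Start from the uniform distribution $\mu_1$, and put $\beta=\gamma/2$. Round $i$ has three steps.

1. Run the weak learner on $\mu_i$. Abandon the run unless it returns $h_i$ with $E_{\mu_i}[yh_i]\ge\gamma$.
2. Multiply each weight by $1-\beta yh_i$ and normalize, obtaining $\tilde\mu$.
3. Let $\mu_{i+1}$ minimize $\mathrm{KL}(\cdot\|\tilde\mu)$ over $\mathcal P_q$. It has the form $\min(1/q,\xi\tilde\mu)$, with the scalar $\xi$ found by sorting.

We use the Pythagorean inequality for relative entropy, together with $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. For every $\pi\in\mathcal P_q$, they give

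$$\mathrm{KL}(\pi\|\mu_{i+1})\le\mathrm{KL}(\pi\|\tilde\mu)\le\mathrm{KL}(\pi\|\mu_i)+\beta E_\pi[yh_i]+\beta^2-\beta\gamma .$$

Suppose a run completes $I$ rounds and $q$ examples have $y\sum_ih_i\le0$. Taking $\pi$ uniform on them and summing over the rounds gives $0\le\ln(m/q)-I\gamma^2/4<0$. Hence the vote of a completed run makes at most $q-1$ mistakes.

Try every $q$, and return the classifier with the fewest sample mistakes among the completed runs and the two constants. If $2M/\eta>m$, there is nothing to prove. Otherwise take $q=\max(1,\lceil2M/\eta\rceil)$. The pattern has error at most $M/q\le\eta/2$ under every member of $\mathcal P_q$. This run therefore completes, with at most $q-1\le2M/\eta$ mistakes. $\square$

Our on-line algorithm predicts in each trial with the classifier that Lemma 6 builds from all earlier trials.

**Theorem 7** *Let $\mathcal C$ have order $v$, fix an integer $b\ge1$, and put $\rho=(b+3)v$. There is an efficient deterministic algorithm whose expected number of mistakes, for every $\mathcal D$ and every $t$, is*

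$$O\Big((n+k)^{1-\frac1{12\rho+12}}\;t\cdot\mathrm{opt}\;+\;(n+k)^{4\rho}\log^3(2t)\Big),$$

*where $\mathrm{opt}$ refers to $\mathcal G_{n,k,b}$. In particular, for $\mathcal F_{n,k,\ell}$ with $\ell\in\{1,2,\infty\}$, the competitive ratio is $O((n+k)^{1-1/(96d+12)})$ and the additive term is $O((n+k)^{32d}\log^3(2t))$.*

**Proof.** Put $N_0=w^\rho$. We count the behaviors of all possible weak hypotheses on $2m$ fixed bags, which contain at most $2mw$ points.

* A list of at most $N_0$ components has $\exp(O(N_0\ln(2mw)))$ possible lists of traces on these points.
* The atoms used as attributes are specified by $O(N_0^2)$ bits.
* Once the attributes are fixed, a linear threshold function of them has at most $(2m+1)^{N_0+1}$ behaviors, by Sauer's lemma.
* The type of list, the index $j$ and the sign contribute a factor $O(N_0)$.

The total is $\exp(O(N_0^2\ln(2m)))$. Since $I=O(N_0^2\ln(2m))$, the output of Lemma 6 lies in a class, independent of the sample, with $\ln\Pi=O(w^{4\rho}\ln^2(2m))$.

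Let $M$ be the fewest mistakes made by a pattern on the first $m$ examples. Its expectation is at most $m\cdot\mathrm{opt}$. By Lemma 6 and Theorem 2 with $\delta=1/(2m)$, the probability of a mistake in trial $m+1$ is at most

$$\frac4\eta\,\mathrm{opt}+O\!\left(\frac{w^{4\rho}\ln^2(2m)}m\right).\tag{7}$$

Sum over $1\le m<t$ and add one for the first trial. The bound follows because $1/\eta=w^{1-1/(12\rho+12)}$ and $w=O(n+k)$. For $\mathcal F_{n,k,\ell}$, take $b=1$ and $v=2d$, so that $\rho=8d$. $\square$

Two further results complement Theorem 7, and both are proved in the appendix. The first covers bags much larger than $k^d$, and extends to all three shapes the ratio known for boxes.

**Theorem 8** *For $\mathcal F_{n,k,\ell}$ with $k\ge1$ and $\ell\in\{1,2,\infty\}$, an efficient randomized algorithm makes*
$$O\big(k^d\,(t\cdot\mathrm{opt}+\log(2nt)\log(2t))\big)$$
*expected mistakes, with no preliminary sample.*

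Running Weighted Majority [18] on the two algorithms attains, up to a constant factor, the smaller of the bounds in Theorems 7 and 8.

The second result uses the local pseudorandom generator assumption as formulated by Daniely and Vardi [8]. It is stated in the appendix.

**Theorem 9** *Under that assumption, for every integer $a\ge1$ there is a dimension $d$ with the following property. No algorithm for $\mathcal F_{n,k,\infty}$ that uses polynomially many bit operations on integer inputs makes $O((n+k)^a\sqrt t)$ expected mistakes on all distributions with $\mathrm{opt}=0$.*

## 5. Concluding Remarks

In every fixed dimension, geometric patterns can be learned efficiently with a competitive ratio polynomially smaller than $n+k$. The components need not be convex, and the forbidden region may be any Boolean combination of them. Inequality (7) also bounds the expected error of the batch learner in Lemma 6.

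The result is asymptotic. The saving in the exponent is of order $1/d$, and we have not optimized the constants. For boxes with $n$ much larger than $k^d$, our ratio only matches that of [13, 22]. Unlike Winnow-based analyses, ours does not cover shifting targets.

We do not know whether ratio $O((n+k)^{1-c})$ is achievable with $c>0$ independent of $d$. Theorem 9 does not exclude this, since it concerns only the additive term.

## Appendix

**Proof of Theorem 8.** Lift each point $p$ to $(p_1,\dots,p_d,p_1^2,\dots,p_d^2)\in\mathbb R^{2d}$. A *cell* is the preimage of an intersection of at most $2d+1$ closed halfspaces. We claim that, for any $k$ components and any finite point set $S$, the uncovered points of $S$ are exactly the union of the traces of $O(k^d)$ cells. We may assume that some point is uncovered.

For ellipsoids, each component is the preimage of a closed halfspace. Take the $k$ opposite halfspaces and shrink them slightly. Add $2d+1$ halfspaces that bound a large simplex, and perturb all the hyperplanes to general position. This gives a simple polytope that contains exactly the uncovered lifted points of $S$. By the Upper Bound Theorem [20], a polytope in $\mathbb R^{2d}$ with $O(k)$ facets has $O(k^d)$ vertices. As our polytope is simple, its barycentric subdivision has $(2d)!$ simplices per vertex. These simplices give the cells.

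For boxes and cross-polytopes, work in $\mathbb R^d$. Enlarge the components slightly, and enclose $S$ in a large simplex. Perturb the $O(k)$ facet hyperplanes so that they are in general position and avoid $S$, without changing any memberships of points of $S$. Their arrangement has $O(k^d)$ vertices, each incident to $2^d$ regions. Barycentric subdivision of the bounded regions thus gives $O(k^d)$ simplices. Keep those that contain an uncovered point. Points of $S$ in the same region have the same memberships, so the claim follows.

In trial $m$, let $S$ be the points of all $m$ bags seen, including the current one. Create an attribute "$P$ misses $c$" for each trace of a component on $S$, and an attribute "$P$ meets $\Delta$" for each trace of a cell. These $N=(2mn)^{O(1)}$ attributes can be listed in polynomial time. By the claim, rejection by any pattern is, on these $m$ bags, a disjunction of $K=O(k^d)$ attributes.

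We now use the leave-one-out conversion of Helmbold and Warmuth [15]. Choose $i$ uniformly from $\{0,\dots,m-1\}$, run Winnow on the first $i$ examples, and let it predict on the current bag. The attributes do not depend on the order of the $m$ examples. By exchangeability, the mistake probability equals $1/m$ times the expected number of mistakes of Winnow on all $m$ examples. By Theorem 1, this is $O(K\cdot\mathrm{opt}+K\log(2mn)/m)$. Summing over $m\le t$ completes the proof. $\square$

**Assumption** [8] *For every constant $s>1$ there are a constant $d$ and a predicate $\psi:\{0,1\}^d\to\{0,1\}$ with the following property. Draw $z\in\{0,1\}^h$ uniformly. Draw $h^s$ independent uniform tuples $(i_1,\dots,i_d)$ of distinct indices in $\{1,\dots,h\}$, and label each by $\psi(z_{i_1},\dots,z_{i_d})$. No probabilistic polynomial-time algorithm that is given the tuples distinguishes these labels from independent uniform bits with advantage greater than $1/3$.*

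**Proof of Theorem 9.** Take $d$ and $\psi$ for $s=2a+1$. We have $d\ge2$, since for $d=1$ repeated tuples would give a distinguisher.

Given $z$, define a pattern of $k=d(h+1)$ boxes
$$\{p\in[-1,2h+2]^d:\ |p_l-u|\le1/4\},$$
one for each $l\le d$ and each $u\in\{0\}\cup\{2i+1-z_i:1\le i\le h\}$.

Encode a tuple $(i_1,\dots,i_d)$ by a bag with two kinds of points:

* the *anchors* $ue_l$, for $l\le d$ and $u\in\{0,\dots,2h+1\}$, where $e_l$ is the $l$th unit vector;
* the points $(2i_1+x_1,\dots,2i_d+x_d)$, for $x\in\psi^{-1}(0)$.

This bag has $n=O(h)$ points and can be built without knowing $z$. Every box contains an anchor. Every anchor has a zero coordinate and is therefore covered. The point indexed by $x$ is uncovered exactly when $x_l=z_{i_l}$ for all $l$. Hence the pattern accepts the bag exactly when $\psi(z_{i_1},\dots,z_{i_d})=1$.

Run the supposed learner on the $t=h^{2a+1}$ encoded tuples. With labels generated from $z$, we have $\mathrm{opt}=0$, so its expected number of mistakes is $O(h^a\sqrt t)=o(t)$. By Markov's inequality, it makes fewer than $t/3$ mistakes with probability $1-o(1)$. With uniform labels, it does so with probability $o(1)$. This contradicts the assumption. $\square$
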